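# Globally Convergent Distributed Generation and Load-Side Control for Frequency Regulation in Lossless Nonlinear Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, Tang and Hill proved local asymptotic stability of a distributed optimal frequency controller for multi-area networks with sinusoidal power flows. This paper gives a controller for the same model that converges globally. As in their work, the network is lossless with fixed voltages, every bus is damped and controllable without capacity limits, the costs are smooth and strongly convex, and the optimal dispatch admits a secure power flow, i.e., one with line angles below $\pi/2$. On any connected topology, and from every initial state of plant and controller, the frequency, the dispatch and the net inter-area exchanges converge to their optimal values. With an initialization that needs no information about the plant, the line angles also converge exponentially, modulo $2\pi$, to the secure ones. The controller uses frequency and active power measurements, communicates across each line, and switches finitely many times. It needs the droop constants and local bounds on damping and turbine time constants, but no inertia values, line parameters or phase measurements.

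## I. Introduction

Secondary control should return the frequency to its nominal value, restore the scheduled exchanges between control areas, and share the effort at least cost. Distributed controllers can do this after a small disturbance. A large disturbance raises a further difficulty. Since line flows are sinusoidal in the angles, machines may slip poles, and a meshed grid may settle with power circulating around its loops.

Earlier guarantees are of three kinds. The first is global and optimal, but concerns linearized flows. Examples are the controllers of Mallada, Zhao and Low [2] and of Chen, Zhao and Li [3]. The second is optimal and allows sinusoidal flows, but is local [4]–[6]. This kind includes exponential estimates [7] and the later delay-independent design of Li, Watson and Lestas [8]. The third treats the nonlinear dynamics globally, but does not give the optimal multi-area dispatch. Decentralized integral control converges from every state, to injections that depend on that state [9], [10, Theorem 2]. Global synchronization has also been studied for droop control [11] and for oscillators coupled through measured phases [12].

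The closest work is that of Yang, Liu, Tang and Hill [1], which belongs to the second kind. Their Theorem 2 covers a structure-preserving model with turbine-governor dynamics and tie-line constraints. Its controller uses the exact inertia of each generator and a gain that must be agreed throughout each area. Remarks 7 and 8 of [1] identify both requirements as open issues.

We keep the model and the standing assumptions of [1] and change the controller. The contributions are as follows.

(i) The optimal dispatch, the nominal frequency and the scheduled exchanges are reached from every closed-loop initial state. We know of no earlier distributed controller with this guarantee on meshed networks with sinusoidal flows. The controller of [1] fails to have it on a four-bus network.

(ii) From a fixed controller initialization, every plant state is driven exponentially to the secure operating point, so unwanted loop flows are removed. The rate does not depend on the initial state. Some restriction on the controller state is unavoidable for this conclusion.

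(iii) Inertia does not enter the design, and each gain is computed from the data of one bus and its neighbours.

Unlike [1], we require communication between the two ends of each line, a spanning tree of the grid, and an upper bound on each turbine time constant.

Several ingredients are borrowed. The dispatch law is of the primal-dual type with virtual flows found in [1]–[3]. Lyapunov functions with small cross terms appear in [3], [7], and making the potential coercive by feedback is the idea behind [9], [10]. Monotone extensions of flow functions are used in [13], and hybrid phase unwinding in [12]. Growing switching thresholds are familiar from adaptive stabilization, see e.g. [14]. Our addition is a virtual flow that makes the network potential convex, together with a probing rule that finds the angles it needs and provably stops.

Section II states the problem. Section III presents the controller and proves optimality and stability. Section IV gives analytical case studies, and Section V concludes.

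*Notations:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ the all-ones vector, $\circ$ the entrywise product, and $(\cdot)^+$ the pseudoinverse. We write $\jmath=\sqrt{-1}$ and take $\operatorname{Arg}z\in(-\pi,\pi]$, with $\operatorname{Arg}0=0$. The dead-zone function is $\operatorname{dz}(s)=\operatorname{sgn}(s)\max\{|s|-\pi/2,0\}$. Scalar functions act entrywise on vectors. The letter $c$ denotes positive constants that may change from line to line. Differential relations hold almost everywhere.

## II. Problem Formulation

The grid is a connected graph with $n\ge2$ buses and $l$ lines. The buses are divided into generators $\mathcal G$ and loads $\mathcal L$, and $n_i$ is the degree of bus $i$. Each line $e$ is oriented away from its lower-numbered end $i(e)$, and $C$ is the incidence matrix. The rows of the matrix $E$ are the indicator vectors of the control areas, and $P_t$ lists their scheduled net exports.

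Put $u_i=P_{m_i}$, the mechanical power, at a generator. Put $u_i=-d_i$ at a load bus, where $d_i$ is the controllable demand. The model of [1], based on [15], is

$$
\begin{aligned}
\dot\theta&=\omega,\qquad \xi=C^T\theta,\qquad P_e=B_e\sin\xi_e,\\
M\dot\omega&=-D\omega+u-r-CP,\\
T_i\dot P_{m_i}&=-R_i^{-1}\omega_i-P_{m_i}+P_{c_i},\qquad i\in\mathcal G .
\end{aligned}\tag{1}
$$

The matrices $M$ and $D$ are diagonal, with $M_i>0$ on $\mathcal G$ and $M_i=0$ on $\mathcal L$. All $D_i,B_e,T_i,R_i$ are positive. The unknown demand $r$ is constant and vanishes on $\mathcal G$. The inputs are $P_{c_i}$ and $d_i$.

Let $F_i(u_i)$ be the cost at bus $i$; at a load bus it is the negative of the utility. The optimal load frequency control problem is

$$
\min_{u,P}\ \sum_iF_i(u_i)\qquad\text{subject to}\qquad u-r=CP,\quad ECP=P_t. \tag{2}
$$

*Assumption 1:* Problem (2) is feasible, and each $F_i$ is twice continuously differentiable with $0<a_i\le F_i''\le b_i$.

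**Lemma 1.** The optimal dispatch $u^*$ is unique. With $\lambda_i^*=F_i'(u_i^*)$, it is characterized by $E(u^*-r)=P_t$ and $\lambda^*\in\operatorname{im}E^T$.

*Proof:* Feasibility gives $\mathbf 1^TP_t=0$, and $\operatorname{im}C=\mathbf 1^\perp$. Hence $u$ is feasible for some $P$ exactly when $E(u-r)=P_t$. The claim is the Lagrange condition for a strongly convex function on this affine space. ∎

*Assumption 2:* There is $\xi^*\in\operatorname{im}C^T$ with $\max_e|\xi_e^*|<\pi/2$ such that the flows $P_e^*=B_e\sin\xi_e^*$ satisfy $CP^*=u^*-r$.

These are Assumptions 1–3 and the feasibility hypothesis of [1]. We call $(\xi^*,u^*)$ the *secure operating point*.

## III. Distributed Optimal Frequency Regulation

### A. Distributed Control Algorithm

Give each area a connected undirected communication graph with positive weights, and let $L$ be the Laplacian of their disjoint union. Thus $\ker L=\operatorname{im}E^T$. One bus in each area knows its schedule, which is expressed by a selection matrix $J$ with $EJ=I$. Fix a spanning tree $\mathcal T$ of the grid, with incidence matrix $C_{\mathcal T}$. The variables of a line are shared by its two ends.

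*Dispatch.* Given virtual line flows $h$, defined below, the buses apply

$$
\begin{aligned}
&v_i=P_{m_i}+(Ch)_i,\quad P_{c_i}=P_{m_i}+R_i^{-1}\omega_i+\kappa_i\big(\lambda_i-\omega_i-F_i'(v_i)\big), && i\in\mathcal G,\\
&v_i=(F_i')^{-1}(\lambda_i),\quad u_i=v_i-(Ch)_i-K_i\omega_i, && i\in\mathcal L,\\
&\dot\lambda=\hat r+JP_t-v-L\phi,\qquad \dot\phi=L\lambda .
\end{aligned}\tag{3}
$$

Here $\hat r_i=u_i-(CP)_i$ on $\mathcal L$ and $\hat r_i=0$ on $\mathcal G$.

*Virtual flows.* Each line stores an angle estimate $\psi_e$, a gain $H_e\ge1$, a flag $\sigma_e\in\{0,1\}$, a ramp $f_e$, a threshold $N_e>0$ and two samples $\bar\psi_e,\bar P_e$. Each bus stores a phase estimate $\vartheta_i$ and an alarm level $\nu_i$. Set

$$
x=C^T\vartheta,\qquad \varepsilon=x_{\mathcal T}-\psi_{\mathcal T},\qquad h_e=H_e\operatorname{dz}(x_e)+\sigma_ef_e, \tag{4}
$$

and $\alpha_i=\min\{1,\sum_{e\ni i}|\operatorname{dz}(x_e)|\}$. Between events,

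$$
\dot\psi=C^T\omega,\qquad \dot\vartheta=\omega-C_{\mathcal T}\varepsilon,\qquad \dot f=\sigma,\qquad \dot\nu=-CC^T\nu+\alpha, \tag{5}
$$

and the other line variables are constant.

*Events.* Fix $\Delta\in(0,\pi/2]$. A line with $\sigma_e=1$ is said to be *probing*. Each of the following rules is executed as soon as its condition holds.

- **Start.** If $\sigma_e=0$ and $\nu_{i(e)}\ge N_e$, set
$$\sigma_e\leftarrow1,\quad f_e\leftarrow0,\quad \bar\psi_e\leftarrow\psi_e,\quad \bar P_e\leftarrow P_e,\quad N_e\leftarrow2\nu_{i(e)}.$$
- **Stop.** If $\sigma_e=1$ and $|\psi_e-\bar\psi_e|\ge\Delta$, put $\chi=\Delta\operatorname{sgn}(\psi_e-\bar\psi_e)$ and compute a complex number $z$ with
$$
\Big|z-\frac{P_e\cos\chi-\bar P_e}{\sin\chi}-\jmath P_e\Big|\le\eta. \tag{6}
$$
Then set $\sigma_e\leftarrow0$, $\psi_e\leftarrow\operatorname{Arg}z$ and $H_e\leftarrow1+|z|$.

The tolerance $\eta\ge0$ allows an arbitrary small error in each probe. Exact evaluation corresponds to $\eta=0$.

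*Gains.* Suppose that bounds $0<D_i^{\min}\le D_i\le D_i^{\max}$ and $T_i\le T_i^{\max}$ are known. Put $K_i=0$ on $\mathcal G$ and choose

$$
\begin{aligned}
K_i&\ge a_i^{-1}+b_i(D_i^{\max})^2, && i\in\mathcal L,\\
\kappa_i&=T_i^{\max}\Big[\frac2{a_i}\sum_{e=\{i,j\}}H_e^2\Big(\frac{n_i}{D_i^{\min}}+\frac{n_j}{D_j^{\min}}\Big)\Big]^{1/2}, && i\in\mathcal G .
\end{aligned}\tag{7}
$$

The sum runs over the lines at bus $i$, and $\kappa_i$ is updated whenever one of their gains changes. A controller state is any assignment of the stored variables with $\sigma_e\in\{0,1\}$, $H_e\ge1$ and $N_e>0$.

*Remark 1:* If $x\equiv\xi\pmod{2\pi}$ and $H_e>B_e$, the sum of the real and virtual flows on an idle line is $B_e\sin x_e+H_e\operatorname{dz}(x_e)$. This function increases on the whole real line and equals the real flow in the secure range. Wrong estimates may keep the virtual flows active. The alarm then rises, and each line applies a ramp until its angle has moved by $\Delta$. Two flow samples reveal both $\xi_e$ and $B_e$.

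To make the last point precise, let $\eta<\min_eB_e$. Call a line *calibrated* if

$$
|H_e-1-B_e|\le\eta,\qquad \operatorname{dist}(\psi_e-\xi_e,2\pi\mathbb Z)\le\arcsin(\eta/B_e). \tag{8}
$$

The difference $\psi_e-\xi_e$ changes only at Stop events of line $e$. Hence, at the end of a probe that began with a Start event,
$$\bar P_e=B_e\sin(\xi_e-\chi)=P_e\cos\chi-B_e\cos\xi_e\sin\chi .$$
Then (6) reads $|z-B_ee^{\jmath\xi_e}|\le\eta$, which implies (8). So every such probe calibrates its line, and a line that is calibrated and idle stays calibrated forever. A probe already in progress in the initial state may return a wrong value.

### B. Optimality

The vector $E\phi$ is conserved. By Lemma 1 there is a unique $\phi^*$ with $L\phi^*=r+JP_t-u^*$ and $E\phi^*=E\phi(0)$. Write
$$\tilde v=v-u^*,\qquad\tilde\lambda=\lambda-\lambda^*,\qquad\tilde\phi=\phi-\phi^*\in\operatorname{im}L,\qquad \tilde F_i=F_i'(v_i)-F_i'(u_i^*).$$
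Let $\tau_i=T_i/\kappa_i$ and $K=\operatorname{diag}(K_i)$, and let $D^{\mathcal L}$ be $D$ with its generator entries set to zero.

We have $u=v-Ch-K\omega$ and $\hat r=r+D^{\mathcal L}\omega$. Between events the closed loop therefore satisfies

$$M\dot\omega=-(D+K)\omega+\tilde v-Cq, \tag{9a}$$

$$\tau_i\dot{\tilde v}_i=\tilde\lambda_i-\omega_i-\tilde F_i+\tau_i\big(C(\Gamma C^T\omega+w_0)\big)_i,\quad i\in\mathcal G, \tag{9b}$$

$$\tilde\lambda_i=\tilde F_i,\quad i\in\mathcal L, \tag{9c}$$

$$\dot{\tilde\lambda}=D^{\mathcal L}\omega-\tilde v-L\tilde\phi,\qquad \dot{\tilde\phi}=L\tilde\lambda, \tag{9d}$$

$$\dot x=C^T(\omega-C_{\mathcal T}\varepsilon),\qquad \dot\varepsilon=-C_{\mathcal T}^TC_{\mathcal T}\varepsilon. \tag{9e}$$

Here
$$q=P+h-P^*,\qquad w_0=\sigma-\Gamma C^TC_{\mathcal T}\varepsilon ,$$
and $\Gamma$ is diagonal, with $\Gamma_e=H_e$ if $|x_e|>\pi/2$ and $\Gamma_e=0$ otherwise. Since $C_{\mathcal T}$ has full column rank, $\varepsilon$ decays exponentially between events.

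A *rest state* is a closed-loop state with $\xi\equiv\xi^*\pmod{2\pi}$, with $\omega,\tilde v,\tilde\lambda,\tilde\phi,\varepsilon,\sigma$ all zero, with $\max_e|x_e|<\pi/2$, and with $\nu=\bar\nu\mathbf 1$ for some $\bar\nu<\min_eN_e$.

**Theorem 1.** Under Assumptions 1 and 2, every rest state is an equilibrium. Every equilibrium of the closed loop has $\omega=0$, $h=0$, $u=u^*$ and $ECP=P_t$.

*Proof:* The first claim follows by substitution. At any equilibrium, $\dot\theta=0$ and $\dot f=0$ give $\omega=0$ and $\sigma=0$. Also $\mathbf 1^T\alpha=\mathbf 1^T\dot\nu=0$, so $h=0$ and $u=v$. Now (1) and (3) give $\lambda_i=F_i'(u_i)$, $L\lambda=0$ and $E(u-r)=P_t$. Lemma 1 yields $u=u^*$, and $ECP=E(u-r)=P_t$. ∎

### C. Stability

Assumptions 1 and 2 and the gains (7) are in force throughout this subsection. We first fix the tolerance. Let $\rho=\pi/2-\max_e|\xi_e^*|$ and

$$
G_e^0(s)=B_e\big(\sin(\xi_e^*+s)-\sin\xi_e^*\big)+(B_e+\tfrac12)\operatorname{dz}(\xi_e^*+s).
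$$

This function is strictly increasing and vanishes at $0$. The ratio $G_e^0(s)/s$ has positive limits at $0$ and at $\pm\infty$. So there is $\mu_0>0$ with $sG_e^0(s)\ge2\mu_0s^2$ for all $s$ and $e$. Choose $0<\eta_0<\min\{1/2,\min_eB_e\}$ such that

$$
n\arcsin\frac{\eta_0}{\min_eB_e}\le\min\Big\{\frac\rho4,\ \frac{\mu_0\rho}{2\max_eB_e+3}\Big\}, \tag{10}
$$

and assume $\eta\le\eta_0$ from now on.

The first lemma shows that many events require a very large accumulated alarm
$$A(t)=\int_0^t\mathbf 1^T\alpha\,dt' .$$

**Lemma 2.** Every solution exists for all $t\ge0$, and its event times do not accumulate. Along it, the gains $H_e$ and the differences $\nu_i(t)-A(t)/n$ are bounded. If $t_1<t_2<\cdots$ are its positive event times, then

$$
2^{m/(2l)}\le c\,(1+A(t_m)), \tag{11}
$$

where $c$ does not depend on $m$.

*Proof:* The load rows of (9a) determine $\omega_{\mathcal L}$ from the state. After this elimination, the dynamics between events form a globally Lipschitz differential equation. At one instant a line can execute at most a Stop followed by a Start, and events on different lines do not interfere. Afterwards no event condition holds for a positive time.

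By (6), and since $|\bar P_e|$ is at most the larger of $B_e$ and its initial value, the gains $H_e$ are bounded. The mean of $\nu$ equals its initial value plus $A/n$. The deviation of $\nu$ from its mean solves an exponentially stable linear system with bounded input, so it is bounded. It follows that $N_e(t)\le c(1+A(t))$.

Events on one line alternate between Start and Stop. By time $t_m$, some line has therefore had at least $(m/l-1)/2$ Starts, each of which at least doubled its threshold. This proves (11). Since $A(t)\le nt$, event times cannot accumulate. ∎

Define

$$
y=\operatorname{col}(\omega,\tilde v),\qquad Y=\operatorname{col}(\omega_{\mathcal G},\tilde v_{\mathcal G},\tilde\lambda,\tilde\phi),
$$

$$
Q=\tfrac12\Big(\omega^TM\omega+\sum_{i\in\mathcal G}\tau_i\tilde v_i^2+|\tilde\lambda|^2+|\tilde\phi|^2\Big).
$$

In Lemmas 3–5, constants may depend on the plant, the design parameters and an upper bound for the gains $H_e$. They do not otherwise depend on the state or on the interval considered. For bounded $H_e\ge1$, each $\tau_i$ lies in a compact subset of $(0,\infty)$.

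**Lemma 3.** There is $c_0>0$ such that, between events,

$$
\dot Q\le-c_0|y|^2-\omega^TCq+c\,|\tilde v_{\mathcal G}|\,|w_0|. \tag{12}
$$

*Proof:* Equations (9a)–(9d) give

$$
\begin{aligned}
\dot Q={}&-\omega^TCq-\sum_iD_i\omega_i^2-\sum_i\tilde v_i\tilde F_i+\sum_{i\in\mathcal L}\big(-K_i\omega_i^2+\omega_i\tilde v_i+D_i\omega_i\tilde F_i\big)\\
&+\sum_{i\in\mathcal G}\tau_i\tilde v_i\big(C(\Gamma C^T\omega+w_0)\big)_i .
\end{aligned}
$$

By Assumption 1, $\tilde v_i\tilde F_i\ge a_i\tilde v_i^2$ and $\tilde v_i\tilde F_i\ge\tilde F_i^2/b_i$. Hence

$$
\omega_i\tilde v_i\le\tfrac14\tilde v_i\tilde F_i+\omega_i^2/a_i,\qquad D_i\omega_i\tilde F_i\le\tfrac14\tilde v_i\tilde F_i+b_iD_i^2\omega_i^2 .
$$

By (7), the sum over $\mathcal L$ is at most $\frac12\sum_{i\in\mathcal L}\tilde v_i\tilde F_i$.

Next, $|(C\Gamma C^T\omega)_i|\le\sum_{e=\{i,j\}}H_e(|\omega_i|+|\omega_j|)$. For either end $k$ of such a line,

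$$
\tau_iH_e|\tilde v_i||\omega_k|\le\frac{D_k\omega_k^2}{4n_k}+\frac{n_k\tau_i^2H_e^2}{D_k}\tilde v_i^2 .
$$

A given bus $k$ occurs in at most $2n_k$ of these terms. Using (7) again,

$$
\sum_{i\in\mathcal G}\tau_i\tilde v_i(C\Gamma C^T\omega)_i\le\tfrac12\sum_kD_k\omega_k^2+\tfrac12\sum_{i\in\mathcal G}a_i\tilde v_i^2 .
$$

Thus (12) holds with $c_0=\frac12\min_i\min\{D_i,a_i\}$. ∎

The next lemma gives a decay estimate whenever the total flow is close to a sector-bounded function of some angle variable.

**Lemma 4.** Let $[t_a,t_b)$, with $t_b\le\infty$, be an interval without interior events. Let $G_e$ be continuous functions with $\mu s^2\le sG_e(s)\le\bar\mu s^2$, where $\mu>0$. Suppose that an absolutely continuous $\zeta(t)\in\operatorname{im}C^T$ satisfies

$$
\dot\zeta=C^T(\omega+w_1),\qquad Cq=C\big(G(\zeta)+w_2\big).
$$

Suppose also that $w=\operatorname{col}(w_0,w_1,w_2)$ obeys $|w|\le c_w(|\varepsilon|+\bar w)$ for a constant $\bar w\ge0$. Then $X=\operatorname{col}(\zeta,Y)$ satisfies

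$$
|X(t)|+|\varepsilon(t)|\le c\,e^{-\gamma(t-t_a)}\big(|X(t_a)|+|\varepsilon(t_a)|\big)+c\,\bar w. \tag{13}
$$

The constants $c,\gamma>0$ may also depend on $\mu,\bar\mu,c_w$. Values at $t_a$ are taken after any events at that time.

*Proof:* The function $V=Q+\sum_e\int_0^{\zeta_e}G_e(s)\,ds$ lies between two positive multiples of $|X|^2$. By (12),

$$
\dot V\le-c_0|y|^2+c(|y|+|X|)|w| .
$$

Let $\beta=(C^T)^+\zeta$, so that $C^T\beta=\zeta$ and $|\dot\beta|\le|\omega+w_1|$. Define

$$
W_1=\beta^TM\omega,\qquad W_2=-\sum_{i\in\mathcal G}\tau_i\tilde\lambda_i\tilde v_i,\qquad W_3=\tilde\lambda^TL\tilde\phi ,
$$

and put $\mathcal R=|X|(|y|+|w|)$. All rows of (9a), including the load rows, give

$$
\dot W_1\le-\zeta^TG(\zeta)+c\mathcal R\le-\mu|\zeta|^2+c\mathcal R .
$$

From (9b) and (9d) we get $\dot W_2\le-|\tilde\lambda_{\mathcal G}|^2+c\mathcal R$. By (9c), $|\tilde\lambda_{\mathcal L}|\le c|y|$, so $|\tilde\lambda_{\mathcal L}|^2\le c\mathcal R$. Therefore

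$$
\dot W_2\le-|\tilde\lambda|^2+c\mathcal R .
$$

Finally, (9d) gives

$$
\dot W_3\le-|L\tilde\phi|^2+\|L\|^2|\tilde\lambda|^2+c\mathcal R .
$$

We have $|\tilde\phi|\le c|L\tilde\phi|$ because $\tilde\phi\in\operatorname{im}L$. Also $|\omega_{\mathcal G}|^2+|\tilde v_{\mathcal G}|^2\le\mathcal R$. Hence $W=W_1+(1+\|L\|^2)W_2+W_3$ satisfies

$$
|W|\le c|X|^2,\qquad \dot W\le-c_1|X|^2+c\mathcal R
$$

for some $c_1>0$.

For small $\varsigma>0$, the function $V+\varsigma W$ is still comparable to $|X|^2$. By Young's inequality, it satisfies

$$
\tfrac{d}{dt}(V+\varsigma W)\le-c_2(V+\varsigma W)+c|w|^2
$$

with $c_2>0$. Integrate this inequality and use the exponential decay of $\varepsilon$. This gives (13) for any positive $\gamma$ smaller than both $c_2/2$ and the least eigenvalue of $C_{\mathcal T}^TC_{\mathcal T}$. ∎

We apply Lemma 4 in two ways. A linear comparison, valid for arbitrary estimates, shows that probing ends. A nonlinear comparison gives convergence once the lines are calibrated. Measure the size of the state by

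$$
S=2+|x|+|Y|+|\varepsilon|+|\sigma\circ f| .
$$

**Lemma 5.** Let $[t_a,t_b)$, with $t_b\le\infty$, be an interval without interior events.

(a) If $\sigma\ne0$ on the interval, then $t_b-t_a\le c\log S(t_a)$.

(b) If $t_b<\infty$, then $S(t_b)\le cS(t_a)$, where $S(t_b)$ is taken after the events at $t_b$.

(c) If $\sigma=0$ and all lines are calibrated, then on the interval

$$
\operatorname{dist}(\xi-\xi^*,2\pi\mathbb Z^l)+|Y|+|\varepsilon|\le c\,e^{-\gamma(t-t_a)}S(t_a), \tag{14}
$$

and $\alpha=0$ and $h=0$ once $t-t_a\ge c\log S(t_a)$. The constants in (c) depend only on the plant and the design parameters.

*Proof:* Let $H=\operatorname{diag}(H_e)$ and $\Pi=C^T(CHC^T)^+C$, so that $CH\Pi=C$. Take

$$
\zeta=x+\Pi(\sigma\circ f),\qquad G(\zeta)=H\zeta .
$$

The identities required in Lemma 4 hold with

$$
w_1=-C_{\mathcal T}\varepsilon+(CHC^T)^+C\sigma,\qquad w_2=P-P^*+H(\operatorname{dz}(x)-x).
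$$

Both $P$ and $\operatorname{dz}(x)-x$ are bounded, so we may take $\bar w=1$. Thus

$$
|\zeta|+|Y|+|\varepsilon|\le c\,e^{-\gamma(t-t_a)}S(t_a)+c. \tag{15}
$$

(a) Put $t'=t_a+\gamma^{-1}\log S(t_a)$, and suppose $t'\le t<t_b$. By (15), $|\zeta|\le c$ on $[t',t]$ and $|\varepsilon(t')|\le c$. Hence $\int_{t'}^t|\varepsilon|\le c$.

On a probing line, $\psi_e$ stays within $\Delta$ of $\bar\psi_e$. Since $\dot x-\dot\psi=-C^TC_{\mathcal T}\varepsilon$, it follows that $|\sigma^T(x(t)-x(t'))|\le2l\Delta+c$. As $\sigma\circ f$ has derivative $\sigma$,

$$
(t-t')\,\sigma^T\Pi\sigma=\sigma^T\big(\zeta(t)-\zeta(t')\big)-\sigma^T\big(x(t)-x(t')\big)\le c .
$$

Consider the lowest-numbered bus that meets a probing line. It is the source of every probing line that it meets, so $|C\sigma|\ge1$. Consequently $\sigma^T\Pi\sigma\ge\|CHC^T\|^{-1}$, and $t-t'\le c$. Since $S\ge2$, this proves (a).

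(b) By (a), $|\sigma\circ f|\le S(t_a)+c\log S(t_a)$ on the interval; this is trivial if $\sigma=0$. With (15) we obtain $S(t)\le cS(t_a)$ for $t<t_b$.

Events leave $x,\omega_{\mathcal G},P_m,\lambda,\phi$ unchanged and do not increase $|\sigma\circ f|$. An entry of $\varepsilon$ that is reset has modulus at most $|x_e|+\pi$. Finally, $v_{\mathcal G}=P_m+(Ch)_{\mathcal G}$, and $|h|\le c(|x|+|\sigma\circ f|)$ both before and after the events. So the events at $t_b$ multiply $S$ by at most a constant.

(c) Every line angle is a signed sum of angles along a tree path. Thus $C^T=ZC_{\mathcal T}^T$ for a matrix $Z$ with entries in $\{0,\pm1\}$. Since $C_{\mathcal T}^T$ is onto, $\operatorname{im}Z=\operatorname{im}C^T$.

Let $\delta^0$ be the representative of $\xi_{\mathcal T}-\psi_{\mathcal T}$ modulo $2\pi$ nearest to zero, and put $\delta=Z\delta^0$. Both vectors are constant on the interval. Because $Z$ has integer entries,

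$$
\xi\equiv x+\delta-Z\varepsilon\pmod{2\pi}. \tag{16}
$$

By (8) and (10),
$$B_e+\tfrac12\le H_e\le B_e+\tfrac32,\qquad|\delta_e|\le\rho/4,\qquad H_e|\delta_e|\le\mu_0\rho/2 .$$
Now take $\zeta=x+\delta-\xi^*\in\operatorname{im}C^T$ and

$$
G_e(s)=B_e\big(\sin(\xi_e^*+s)-\sin\xi_e^*\big)+H_e\operatorname{dz}(\xi_e^*+s-\delta_e).
$$

Then

$$
G_e(s)=G_e^0(s)+(H_e-B_e-\tfrac12)\operatorname{dz}(\xi_e^*+s)+H_e\big[\operatorname{dz}(\xi_e^*+s-\delta_e)-\operatorname{dz}(\xi_e^*+s)\big].
$$

The second term is zero or has the sign of $s$. The third vanishes for $|s|\le\rho/2$, and otherwise has modulus at most $H_e|\delta_e|\le\mu_0|s|$. Hence $G_e(0)=0$ and
$$\mu_0s^2\le sG_e(s)\le(2B_e+\tfrac32)s^2 .$$

By (16), $q=G(\zeta)+w_2$ with $|w_2|\le c|\varepsilon|$. Also $w_1=-C_{\mathcal T}\varepsilon$ and $|w_0|\le c|\varepsilon|$. Lemma 4 with $\bar w=0$ gives
$$|\zeta|+|Y|+|\varepsilon|\le c\,e^{-\gamma(t-t_a)}S(t_a),$$
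and (14) follows from (16). Moreover $|x_e|\le\pi/2-3\rho/4+|\zeta_e|$, so $\operatorname{dz}(x)=0$ once $t-t_a\ge c\log S(t_a)$. The constants are uniform because $H_e\le B_e+\frac32$. ∎

We can now state the main result. The distance from the secure operating point is measured by

$$
\mathcal E=\operatorname{dist}(\xi-\xi^*,2\pi\mathbb Z^l)+|\omega|+|u-u^*|+|\tilde\lambda|+|\tilde\phi|+|\varepsilon| .
$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Consider system (1) under the controller (3)–(7), with $0\le\eta\le\eta_0$.

(i) *Global convergence.* From every initial state of the plant and the controller, only finitely many events occur, $\xi$ remains bounded, and
$$
\omega(t)\to0,\qquad u(t)\to u^*,\qquad ECP(t)\to P_t .
$$

(ii) *Exponential convergence to the secure point.* Suppose that initially $\sigma=0$ and that each line either is calibrated or satisfies $N_e\le\nu_{i(e)}$. The initialization $\sigma=0$, $\nu_i=N_e=1$ is one such choice. Then, for every initial plant state,
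$$\mathcal E(t)\le c\,e^{-\gamma t}.$$
The constant $c$ depends on the solution, while $\gamma>0$ depends only on the plant and the design parameters.

(iii) *Stability.* Every rest state is Lyapunov stable. Solutions that start sufficiently near it, with $\sigma=0$, have no events, keep $h\equiv0$, and satisfy $\mathcal E(t)\le c\,e^{-\gamma t}\mathcal E(0)$. Here $c$ and $\gamma$ may depend on the rest state.

*Proof:* Fix a solution. By Lemma 2 its gains $H_e$ are bounded, so Lemma 5 applies with the same constants on all its intervals.

*Step 1: The events are finite in number.* Suppose that there are infinitely many event times $t_m$. Lemma 5(b) gives $\log S(t_m)\le cm$. By (11), $A(t)\to\infty$, and so every $\nu_i(t)\to\infty$. There are two cases.

If some probe never ends, then Lemma 5(a) applies to $[t_m,t_{m+1})$ for all large $m$.

If every probe ends, then every line starts a probe at some time, because its threshold is constant while it is idle and $\nu_{i(e)}\to\infty$. All lines are therefore eventually calibrated. For all large $m$, either part (a) or part (c) of Lemma 5 applies to $[t_m,t_{m+1})$.

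In both cases, for large $m$, the vector $\alpha$ is nonzero for a time at most $c\log S(t_m)$ within $[t_m,t_{m+1})$. Since $\mathbf 1^T\alpha\le n$,
$$A(t_{m+1})-A(t_m)\le cm .$$
Hence $A(t_m)=O(m^2)$, which contradicts the exponential lower bound (11).

*Step 2: Convergence after the last event.* Let $[t_*,\infty)$ contain no events. By Lemma 5(a), $\sigma=0$ there. Thus $\nu_{i(e)}<N_e$ on this interval, and Lemma 2 gives $A(\infty)<\infty$. Since $\dot\xi-\dot x=C^TC_{\mathcal T}\varepsilon$ is integrable, $\xi-x$ is bounded.

The lines need not be calibrated, so we use the energy

$$
V_1=Q+\sum_e\Big(-B_e\cos\xi_e-P_e^*\xi_e+\tfrac12H_e\operatorname{dz}(x_e)^2\Big)+c_* .
$$

As $\xi-x$ is bounded and $H_e\ge1$, the quadratic term dominates the linear one. For a sufficiently large constant $c_*$, we have $V_1\ge1+c(|x|^2+|Y|^2)$ along the solution.

The derivative of the sum in $V_1$ is $\omega^TCq-h^TC^TC_{\mathcal T}\varepsilon$. By Lemma 3,

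$$
\dot V_1\le-c_0|y|^2+c|\varepsilon|\big(|\tilde v_{\mathcal G}|+|h|\big)\le-c_0|y|^2+c|\varepsilon|V_1 .
$$

Since $|\varepsilon|$ is integrable, Gronwall's inequality shows that $V_1$ is bounded. Integrating once more gives $\int_{t_*}^\infty|y|^2\,dt<\infty$.

Thus $x,\xi,Y$ and $q$ are bounded. By (9c) and the load rows of (9a), so is $y$. The derivatives of $x,\xi,Y$ are then bounded. Consequently $q$, $y$, $\alpha$ and $M\dot\omega$ are Lipschitz in time.

Barbalat's lemma states that if a function has a finite limit and a uniformly continuous derivative, then its derivative tends to zero [16, Lemma 8.2]. Apply it in turn to $\int_{t_*}^t|y|^2$, to $M\omega$ and to $A$. We obtain $y\to0$, $M\dot\omega\to0$ and $\alpha\to0$. The last limit implies $h\to0$. Therefore

$$
u=v-Ch-K\omega\to u^*,\qquad CP=u-r-D\omega-M\dot\omega\to u^*-r .
$$

By Lemma 1, $ECP\to P_t$. This proves (i).

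*Step 3: Proof of (ii).* Each line is initially calibrated and idle, or starts a probe at time $0$. By Step 2 all probes end, so all lines are calibrated on $[t_*,\infty)$. Lemma 5(c) gives (14) there and shows that eventually $h=0$. By (9c) and the load rows of (9a), the quantities $\tilde v_{\mathcal L}$ and $\omega_{\mathcal L}$ decay at the same rate. Hence so does $u-u^*$. Since $\mathcal E$ is bounded on bounded time intervals, (ii) follows.

*Step 4: Proof of (iii).* Let $\zeta\in\operatorname{im}C^T$ be the deviation of $\xi$ from its value at the rest state. Start close enough that $\max_i\nu_i<\min_eN_e$. Consider the maximal interval on which $|x_e|<\pi/2$ and $|\zeta_e|<\rho$ for all $e$.

On this interval $\alpha=0$, so each $\nu_i$ remains between the least and greatest initial entries of $\nu$. No event occurs, and $h=0$, $\Gamma=0$ and $q=G^0(\zeta)$. Lemma 4 applies with $w=0$. By (9a) and (9c), $\mathcal E$ is comparable to $|X|+|\varepsilon|$, so $\mathcal E(t)\le c\,e^{-\gamma t}\mathcal E(0)$.

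The derivatives of $\theta,\vartheta,\psi$ are bounded by $c\,\mathcal E$, so these variables move by at most $c\,\mathcal E(0)$. For a sufficiently close initial state, the interval is therefore $[0,\infty)$ and the whole state stays as near the rest state as desired. ∎

*Remark 2:* Part (i) covers recovery from any temporary fault or corruption of controller memory, however long it lasts. It suffices that (1) and Assumptions 1 and 2 hold afterwards, and that the stored variables lie in their stated ranges. Probe errors up to $\eta_0$ cause no steady-state error.

*Remark 3:* As in [1], capacity limits are absent from the model. This matters for a global result, since the virtual flows can be large after a severe disturbance. The theorem makes no claim about saturated units, lossy lines or communication delays. It removes the need for inertia values by using a different controller, and does not settle whether the controller of [1] tolerates wrong ones.

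## IV. Case Studies

The following exact examples show why the controller has to be changed and why Theorem 2 has its present form.

*1) The controller of [1] is not globally convergent.* Take one area with identical generators $1,2$ and identical loads $3,4$. Join each generator to each load by a line with $B_e=1$. Let $F_i(u_i)=u_i^2/2$, $P_t=0$ and $r_3=r_4=\bar r\in(0,4)$. Then $u_i^*=\bar r/2$ and $\xi_e^*=\arcsin(\bar r/4)$, so Assumptions 1 and 2 hold.

Apply the controller of [1] with unit communication weights on the same graph and any gains that agree at identical buses. This controller uses line flows only through $CP$. Choose initial data that agree at identical buses, except that
$$\theta_2=\theta_1+\pi,\qquad\theta_4=\theta_3+\pi .$$

Solve the closed-loop equations with $CP$ replaced by $0$. By symmetry and uniqueness, $\omega_1\equiv\omega_2$ and $\omega_3\equiv\omega_4$, so the two phase relations persist. They make the two line flows at each bus cancel. Hence $CP\equiv0$, and this is a solution of the true closed loop.

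If it satisfied $\omega\to0$ and $u\to u^*$, then $M_1\dot\omega_1\to\bar r/2\ne0$, which is impossible. The controller of [1] thus fails from these states, however light the load. Theorem 2 applies to the same plant states.

*2) Part (ii) needs a condition on the controller state.* In a two-bus network, the angles $\xi^*$ and $\pi-\xi^*$ give the same flow. Consider any controller that measures only frequencies and active powers and has an equilibrium at $\xi^*$. With the same controller state, it also has an equilibrium at $\pi-\xi^*$. No such controller can reach the secure angle from all closed-loop states.

*3) The role of events.* Consider any time-invariant controller with these measurements whose closed loop is a locally Lipschitz differential equation. Fix all initial data except $\theta(0)\in\mathbb R^n$. It is impossible that every resulting solution converges to a Lyapunov stable equilibrium with $\xi\equiv\xi^*\pmod{2\pi}$.

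Indeed, stability and continuous dependence would make the discrete-valued map $\theta(0)\mapsto\lim\xi(t)$ locally constant, and hence constant. But adding $2\pi$ to $\theta_1(0)$ leaves all measurements unchanged and shifts this limit. This is a form of the obstruction of Bhat and Bernstein [17], and it is the reason for using resets.

## V. Conclusion

For the lossless multi-area model of [1], under the same cost and feasibility assumptions, a distributed controller can reach the optimal dispatch from every initial state. With a fixed initialization it also reaches the secure power flow exponentially. The design requires communication across lines and local bounds on damping and turbine time constants, but no inertia values or line parameters. How much of this global behaviour survives under capacity limits remains open.

## References

[1] L. Yang, T. Liu, Z. Tang, and D. J. Hill, "Distributed optimal generation and load-side control for frequency regulation in power systems," arXiv:2002.07332.

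[2] E. Mallada, C. Zhao, and S. H. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[3] X. Chen, C. Zhao, and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892.

[4] C. Zhao, E. Mallada, S. H. Low, and J. Bialek, "Distributed plug-and-play optimal generator and load control for power system frequency regulation," *Int. J. Electr. Power Energy Syst.*, 2018.

[5] S. Trip and C. De Persis, "Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics," arXiv:1509.07617.

[6] A. Kasis, N. Monshizadeh, E. Devane, and I. Lestas, "Stability and optimality of distributed secondary frequency control schemes in power networks," arXiv:1703.00532.

[7] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," arXiv:1608.03798.

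[8] M. Li, J. Watson, and I. Lestas, "Distributed optimal secondary frequency control in power networks with delay independent stability," arXiv:2208.09687.

[9] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. Amer. Control Conf.*, 2015.

[10] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332.

[11] J. Schiffer, D. Efimov, and R. Ortega, "Global synchronization analysis of droop-controlled microgrids—A multivariable cell structure approach," *Automatica*, 2019.

[12] S. Mariano, R. Bertollo, R. Postoyan, and L. Zaccarian, "Hybrid coupling rules for leaderless heterogeneous oscillators: Uniform global asymptotic and finite-time synchronization," arXiv:2308.13155.

[13] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," *SIAM Review*, 2022.

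[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, 1986.

[15] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, 1981.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, 2000.
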